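# Searching for Arms in Parallel: A Sharp Index Guarantee with Multiple Plays and Lead Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker explores independent alternatives and searches for new ones. She can start $k$ activities per period, and each delivers its results within $L$ periods. Let $a=2-1/(kL)$. We construct an index policy that, when payoffs are bounded and nonnegative, earns at discount factor $\delta$ at least what the best of all policies earns at discount factor $\delta^a$. Monetary costs add an explicit error term. The term vanishes for $k=L=1$, which gives the optimality theorem of Fershtman and Pavan (2021) for bounded payoffs. The exponent is sharp when several search technologies are allowed: for a smaller exponent and $\delta$ near one, policies that follow a fixed ranking of states guarantee no positive fraction of the benchmark. When the goal is to minimize the wait for a breakthrough, the best worst-case ratio attainable by such rankings is exactly $a$, with no change in the discount factor.

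**Keywords:** branching bandits, index policies, parallel search, lead times, consideration sets

## 1 Introduction

Index theorems for experimentation concern a decision maker (hereafter, DM) who does one thing at a time and sees the result before choosing again. Research organizations rarely work this way. They test some candidates while looking for others, and they start new projects while earlier ones have yet to report.

Fershtman and Pavan (2021; hereafter, FP) show that a DM who either explores one alternative or searches for new ones should take the action with the highest index. This paper removes the two timing restrictions in that theorem. The DM may start up to $k$ activities per period, and their results may take up to $L$ periods to arrive. As in branching bandits, any activity may uncover new alternatives or new ways to search.

Exact optimality of an index policy does not survive. We determine the best guarantee that does, measured by how much the benchmark must be slowed down. The answer is

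$$a\equiv 2-\frac{1}{kL}.$$

**An index for parallel search.** We give each option an index that depends only on its own state and solves a one-dimensional recursion. The DM uses the $k$ available options with the highest positive indices. With bounded nonnegative payoffs, she earns at least as much as a fully optimizing DM whose periods last $a$ times as long (Theorem 1). The factor never exceeds two, whatever the number of alternatives, the depth of search, or the size of the team. With monetary costs the guarantee has an additive error term, which is zero in FP's case $k=L=1$.

**Sharpness.** Suppose $kL>1$. If $a$ is replaced by a smaller number and the DM is patient enough, there are problems in which every fixed ranking of states earns an arbitrarily small fraction of the benchmark (Theorem 2). This holds even if the ranking is tailored to the problem. The examples use several search technologies. A new index is also needed: without lead times, using the $k$ highest single-play indices requires a factor of at least $k$, against $2-1/k$ here (Proposition 1).

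**Experimentation toward a breakthrough.** If the DM cares only about how soon she first succeeds, the comparison can be made at a common discount factor. An index policy has at most $a$ times the optimal waiting cost, and no smaller constant holds for fixed rankings across all problems and discount factors (Proposition 2).

Section 2 sets out the model. Section 3 defines the index and states the two theorems. Section 4 treats breakthroughs, and Section 5 discusses the scope of the results. Proofs not given in the text are in the Appendix.

### 1.1 Related literature

With one play and no lead times, the theorem of Gittins and Jones (1974) was extended to growing sets of arms by Whittle (1981) and Weiss (1988). See also Bertsimas and Niño-Mora (1996), Keller and Oldale (2003), FP, and Zhang (2026). Our Lemma 1 is a version of this known result, proved for completeness. It uses the retirement option and product formula of Whittle (1980), written in terms of capped values as in Kleinberg, Waggoner and Weyl (2016) and Zhang (2026).

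For parallel play with a given set of projects, Glazebrook and Wilkinson (2000) design index-based policies whose loss vanishes with the discount rate. Megow and Vredeveld (2014) obtain a factor of two for the weighted completion time of preemptive stochastic jobs with release dates. Dughmi, Kalayci, Livanos and Prasad (2026) give bicriteria guarantees for opening Pandora's boxes in batches. Caro and Yoo (2010) and Guha (2026) study delayed observations. In these models, working on a project does not create new ones.

Our analysis borrows from deterministic scheduling. Bounding time by work per machine plus the length of a precedence chain is due to Graham (1966). The constant $2-1/(kL)$ appears in the extension of his makespan bound to precedence delays; see Munier, Queyranne and Schulz (1998). Chekuri, Motwani, Natarajan and Stein (2001) derive parallel schedules from one fast machine. Comparison with a slower optimizer is the speed augmentation of Kalyanasundaram and Pruhs (2000).

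To our knowledge, two things are new here: a state-by-state index that attains this constant against all adaptive policies on a randomly growing set of arms, and the matching impossibility result for all fixed rankings.

## 2 Model

**Options.** An *option* is either an alternative that can be explored or a search that can be run. Its state $\omega$ lies in a standard Borel space $\Omega$. Time is discrete, $t=0,1,\dots$, and in each period the DM uses at most $k$ of the available options. Unused capacity yields zero. Unused options keep their states.

**Payoffs, successors, and lead times.** Using an option in state $\omega$ in period $t$ yields a payoff with mean $u(\omega)\in[-c,\bar u]$, where $c,\bar u\ge0$. The option is then replaced by a finite, possibly empty, list of *successors* $(\omega_j,\ell_j)_j$. Successor $j$ has state $\omega_j$ and becomes available in period $t+1+\ell_j$. Until then it is *pending*.

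The payoff and the list are drawn jointly from a measurable kernel $H_\omega$. Given $\omega$, the draw is independent of the past and of the other options used. The *lead times* $\ell_j$ are nonnegative integers smaller than $L\in\{1,2,\dots,\infty\}$. When $L=\infty$, we set $a=2$.

**Policies.** The state $\mathcal S$ of the problem lists all options and their remaining lead times. The initial state $\mathcal S_0$ consists of finitely many available options. A policy $\chi$ may randomize and may depend on the whole history, including the states and lead times of pending options.

Let $U_t$ be the total payoff of period $t$, dated at the end of the period, and write

$$V_\delta(\chi)\equiv\mathbb E^\chi\Big[\sum_{t\ge0}\delta^{t+1}U_t\Big],\qquad V^*_\delta\equiv\sup_\chi V_\delta(\chi),\qquad \delta\in(0,1).$$

**Remark 1.** FP's model with bounded payoffs is a special case with $k=L=1$. An explored alternative has one successor, namely itself in its updated state. The successors of a search are the updated search technology and the alternatives found. Search costs are negative payoffs.

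**Remark 2.** The policy below ignores pending options. Its guarantees therefore also hold if the DM sees a successor only when it becomes available.

## 3 Index Policy and Key Implications

### 3.1 Index Policy

Let

$$\beta\equiv\delta^{1/k},\qquad \theta\equiv\delta^{1-1/k},\qquad w\equiv u+c\ge0,\qquad M\equiv\frac{kc}{1-\delta}.$$

The index comes from an auxiliary *sequential problem*, in which each option carries a weight $s\in(0,1]$. At each step the DM either retires with a lump sum $m\ge0$ or uses one option. Using $(\omega,s)$ pays $s\,w(\omega)$ and replaces it with the weighted successors $(\omega_j,\,s\theta\delta^{\ell_j})$, all available at the next step. Steps are discounted by $\beta$.

The sequential DM thus works $k$ times as fast. The weights charge her for the waiting that a team cannot avoid, because an option must come after its ancestors and their lead times.

Starting from the single option $(\omega,1)$, define

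$$G(\omega)\equiv\sup_{\pi,\ \tau\ge1}\frac{\mathbb E^\pi\big[\sum_{n<\tau}\beta^n s_n w(\omega_n)\big]}{\mathbb E^\pi[1-\beta^\tau]},\qquad \mathcal I(\omega)\equiv(1-\beta)\big(G(\omega)-M\big).\tag{1}$$

Here $\pi$ is a selection rule, $\tau\le\infty$ is a stopping time, and $(\omega_n,s_n)$ is the option used at step $n$. For $k=L=1$, $\mathcal I$ is the Gittins index of an alternative and FP's index of search.

**Definition 1.** The *index policy* $\chi^*$ uses, in each period, the $k$ available options with the highest positive indices $\mathcal I$. If fewer than $k$ have a positive index, it uses just those. Ties may be resolved in any way.

For an option $x$, let $\omega_x$ be its state and $t(x)$ the period in which it is used. Let $d(x)$ count $x$ and its ancestors, and let $\ell(x)$ be the sum of their lead times. Put

$$D(x)\equiv(1-1/k)\,d(x)+\ell(x).$$

**Theorem 1.** *(i) The index policy satisfies*

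$$V_\delta(\chi^*)\ \ge\ V^*_{\delta^a}-kc\Big(\frac{\delta}{1-\delta}-\frac{\delta^a}{1-\delta^a}\Big).\tag{2}$$

*In particular, $V_\delta(\chi^*)\ge V^*_{\delta^a}$ if $c=0$, and $\chi^*$ is optimal for every $c$ if $k=L=1$.*

*(ii) There are bounded random variables $X_\omega\ge0$ such that, for all $m\ge0$,*

$$\mathbb E\max\{m,X_\omega\}=\max\{m,\psi(\omega,m)\},\qquad \psi(\omega,m)\equiv w(\omega)+\beta\,\mathbb E\max\big\{m,\ \max_j\theta\delta^{\ell_j}X_{\omega_j}\big\}.\tag{3}$$

*Here the successors are drawn from $H_\omega$, and the $X_{\omega_j}$ are independent given the successors. The laws of the $X_\omega$ are obtained by iterating (3) from $X_\omega\equiv0$. The number $G(\omega)$ is the unique solution of $\psi(\omega,m)=m$.*

*(iii) Let $F_\omega$ be the distribution function of $X_\omega$. For every policy $\chi$,*

$$V_\delta(\chi^*)\ \ge\ \delta\int_M^\infty\Big(1-\prod_{x\in\mathcal S_0}F_{\omega_x}(v)\Big)dv\ \ge\ \mathbb E^\chi\Big[\sum_{x\text{ used}}\delta^{t(x)+1}\big(\delta^{D(x)}w(\omega_x)-c\big)\Big].\tag{4}$$

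*For $k=L=1$, the first inequality is an equality.*

**Proof.** See the Appendix. □

The central step shows that one period of parallel play compensates for one period of discounting in the sequential problem. A descendant of an option just used moves up at least one place in the sequential order and sheds one factor $\theta$. A pending option sheds one factor $\delta$. An available option that was passed over moves up $k$ places. Since $\beta\theta=\delta=\beta^k$, each of these gains offsets the delay.

### 3.2 Implications at a Common Discount Factor

**Corollary 1** (Short lineages). *If $c=0$ and $D(x)\le\bar D$ for every option that can arise, then $V_\delta(\chi^*)\ge\delta^{\bar D}V^*_\delta$.*

This follows directly from (4). The bound depends on the depth of search and not on the number of alternatives found.

**Corollary 2** (Loss from delay). *Suppose $c=0$. Let $R$ be the expected sum of $u$ over the initial options and all their descendants, and suppose $R<\infty$. Then*

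$$R-V_\delta(\chi^*)\le a\,(R-V^*_\delta).$$

To see this, set $t(x)=\infty$ for options never used. Because $1-y^a\le a(1-y)$ on $[0,1]$, every policy satisfies

$$R-V_{\delta^a}(\chi)=\mathbb E^\chi\sum_xu(\omega_x)\big(1-\delta^{a(t(x)+1)}\big)\le a\,\big(R-V_\delta(\chi)\big).$$

The claim then follows from (2).

### 3.3 Sharpness

**Definition 2.** A *priority policy* is given by a strict ranking of the states and of idling. In each period it uses the $k$ highest-ranked available options among those ranked above idling, or all of those if there are fewer than $k$. The ranking may depend on $\delta$ and on the entire description of the problem.

Any rule that selects by an index of the state, including $\chi^*$, is a priority policy once ties between distinct states are resolved in a fixed order. Some restriction on ties is needed, since every policy is consistent with a constant index.

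**Theorem 2.** *Fix $k$ and $L$, and let $1\le b<a$. There is $\delta_0<1$ with the following property. For every $\delta\in(\delta_0,1)$ and $\varepsilon>0$, there is a problem with finitely many option states and payoffs in $\{0,1\}$ in which every priority policy $\chi$ has*

$$V_\delta(\chi)<\varepsilon\,V^*_{\delta^b}.$$

**Proof.** See the Appendix. □

Thus $a$ is the smallest exponent at which priority policies can guarantee a positive fraction of the benchmark for all $\delta$. At that exponent, and with nonnegative payoffs, $\chi^*$ guarantees all of it. Taking $b=1$ shows that the change of discount factor cannot be replaced by a constant factor in payoffs when $kL>1$.

The obstacle is that a ranking may send the whole team to the same activity. A better plan keeps one search running while the remaining capacity tests what has already been found.

The next result shows that the adjustment in (1) matters. By the *single-play index* we mean FP's index, that is, (1) computed as if $k=1$.

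**Proposition 1.** *Let $L=1$ and $1\le b<k$. For every $\delta$ close enough to one and every $\varepsilon>0$, there is a problem with finitely many option states and nonnegative payoffs in which using the $k$ highest single-play indices earns less than $\varepsilon V^*_{\delta^b}$ at discount factor $\delta$.*

**Proof.** See the Appendix. □

## 4 Experimentation Toward a Breakthrough

Consider a firm that needs one of its products approved and wants this to happen soon. There are no flow payoffs. A distinguished state $z$ represents success, and $T$ is the first period in which an option in state $z$ is available. The firm minimizes the waiting cost

$$C_\delta(\chi)\equiv\mathbb E^\chi\sum_{t<T}\delta^t,\qquad\delta\in(0,1].$$

Let $C^*_\delta$ be its infimum over all policies. For $\delta=1$ the cost is $\mathbb E^\chi T$. Dumitriu, Tetali and Winkler (2003) solve that case for one play and a fixed set of Markov chains.

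For $\delta<1$, compute $G$ from (3) with $w=0$, holding $X_z\equiv1$ throughout. Let $\chi^\circ$ use the $k$ available options with the highest positive values of $G$, as in Definition 1.

**Proposition 2.** *(i) For every $\delta<1$, $C_\delta(\chi^\circ)\le a\,C^*_\delta$. If $\Omega$ is finite, some priority policy $\chi$ satisfies $C_1(\chi)\le a\,C_1^*$.*

*(ii) For every $1\le b<a$, there is a problem with finite $\Omega$ such that, for all $\delta\le1$ close enough to one, every priority policy has $C_\delta(\chi)>b\,C^*_\delta$.*

**Proof.** See the Appendix. □

For example, with two laboratories and no lead times, the exact worst-case ratio of the best ranking is $3/2$.

## 5 Scope of the Results

**Payoffs.** We assume bounded mean payoffs, whereas FP impose only a transversality condition. When $c>0$ and $kL>1$, the error term in (2) can be large, and we do not claim that it is best possible.

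**Policies covered by the lower bounds.** Theorem 2 and Proposition 2(ii) concern priority policies. They do not cover rules that randomize or that deliberately divide the team among tied states.

**Special environments.** The lower bounds use several identical options that can create further options. Better guarantees may hold with a single search technology or a fixed set of arms. We also do not claim that $\chi^*$ beats the single-play index in every problem.

## 6 Appendix

**Proof of Theorem 1.** Step 1 solves the sequential problem and proves part (ii). Step 2 bounds the payoff of $\chi^*$ from below by the sequential value. Step 3 compares that value with an arbitrary policy, and Step 4 combines the bounds.

We will twice use the inequality

$$(1-\beta^i)M\ge ic\qquad(0\le i\le k).\tag{5}$$

It holds because the left side is concave in $i$ and the two sides agree at $i=0$ and $i=k$.

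**Step 1.** Let $W(Z,m)$ be the value of the sequential problem with weighted options $Z=(\omega_i,s_i)_i$ and retirement payoff $m$.

**Lemma 1.** *Part (ii) of the theorem holds. Moreover, with independent $X_{\omega_i}$,*

$$W(Z,m)=\mathbb E\max\{m,\ \max_i s_iX_{\omega_i}\}.\tag{6}$$

*It is optimal to use any option maximizing $s_iG(\omega_i)$ when this maximum exceeds $m$, and to retire otherwise.*

*Proof of Lemma 1.* Let $B=(\bar u+c)/(1-\beta)$. Let $\mathcal C$ be the set of convex nondecreasing functions $f$ on $[0,\infty)$ with $f(m)=m$ for $m\ge B$. These are exactly the functions $\mathbb E\max\{m,X\}$ with $X\in[0,B]$: the distribution function of $X$ is the right derivative of $f$.

The right side of (3) maps families $(f_\omega)$ in $\mathcal C$ to families in $\mathcal C$, because $w+\beta m\le m$ for $m\ge B$. The map is monotone. Indeed, $\mathbb E\max\{y,sX\}=sf(y/s)$, so the successors' variables can be replaced one at a time.

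The iterates from $f_\omega(m)=m$ therefore increase to a measurable family in $\mathcal C$. Pointwise convergence of convex functions gives convergence of their right derivatives wherever the limit is differentiable. Hence the associated variables converge in distribution, and bounded convergence gives (3).

The function $\psi(\omega,m)-m$ is continuous and strictly decreasing in $m$. It is nonnegative at $0$ and nonpositive at $B$, so it has a unique zero $g(\omega)$. By (3), $\mathbb E\max\{m,X_\omega\}$ equals $\psi(\omega,m)$ for $m\le g(\omega)$, and equals $m$ for $m\ge g(\omega)$. In particular, $X_\omega\le g(\omega)$ almost surely.

Let $\hat W$ be the right side of (6). Fix $i$, put $Y=\max\{m,\max_{h\ne i}s_hX_{\omega_h}\}$, and let $Z'$ result from using option $i$. Then

$$\hat W(Z,m)=\mathbb E\big[s_i\max\{Y/s_i,X_{\omega_i}\}\big]\ \ge\ \mathbb E\big[s_i\psi(\omega_i,Y/s_i)\big]=s_iw(\omega_i)+\beta\,\mathbb E\hat W(Z',m).$$

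If $s_ig(\omega_i)\ge\max\{m,\max_hs_hg(\omega_h)\}$, then $Y/s_i\le g(\omega_i)$ almost surely and equality holds. Also $\hat W\ge m$, with equality if $s_hg(\omega_h)\le m$ for all $h$.

Thus $\hat W(\cdot,m)$ is a bounded solution of the Bellman equation. It is therefore the value, and every rule that attains the maximum in that equation is optimal.

Finally, for $m\ge0$, we have $m<g(\omega)$ if and only if $W((\omega,1),m)>m$. The latter holds if and only if some $\pi$ and $\tau\ge1$ satisfy

$$\mathbb E^\pi\Big[\sum_{n<\tau}\beta^ns_nw(\omega_n)+\beta^\tau m\Big]>m,$$

that is, if and only if $m<G(\omega)$. Hence $g=G$. □

**Step 2.** Given a state $\mathcal S$ of the original problem, form $Z(\mathcal S)$ by giving weight $\delta^\ell$ to each option with remaining lead time $\ell$. Available options get weight one. Let $\Phi(\mathcal S)=W(Z(\mathcal S),M)$. By (6), the middle term of (4) equals $\delta(\Phi(\mathcal S_0)-M)$.

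**Lemma 2.** *Let $A$ be the set of options that $\chi^*$ uses in state $\mathcal S$, and let $\mathcal S'$ be the next state. Then*

$$\Phi(\mathcal S)-M\le\sum_{x\in A}u(\omega_x)+\delta\,\mathbb E[\Phi(\mathcal S')-M].$$

*Proof of Lemma 2.* Draw in advance the outcome of using every option in $\mathcal S$ and every descendant. An outcome is revealed when its option is used. Put $j=|A|$.

Let $\pi$ be the optimal rule of Lemma 1 from $Z(\mathcal S)$, with retirement payoff $M$ and ties resolved in favor of members of $A$. Members of $A$ have weight one and $G>M$. Every other available option has weight one and a value of $G$ no higher than theirs. That value is at most $M$ if $j<k$. Consequently:

- (a) $\pi$ retires only after using all of $A$;
- (b) $\pi$ uses an option that is available in $\mathcal S$ and outside $A$ only if $j=k$ and it has already used all of $A$.

Define a rule $\pi'$ from $Z(\mathcal S')$ that follows $\pi$ but omits the steps at which $\pi$ uses members of $A$. This is feasible because their outcomes have already been observed. Conditional on those outcomes, the expected payoff of $\pi'$ is at most $\Phi(\mathcal S')$.

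We compare the two rules path by path. Suppose $\pi$ uses $x\notin A$ at step $n$ with weight $s$. Let $n'$ and $s'$ be its step and weight under $\pi'$. There are three cases.

1. If $x$ descends from a member of $A$, then $s=\theta s'$ and $n\ge n'+1$.
2. If $x$ is, or descends from, an option pending in $\mathcal S$, then $s=\delta s'$ and $n\ge n'$.
3. If $x$ is, or descends from, an available option outside $A$, then $s=s'$ and, by (b), $n=n'+k$.

In every case,

$$\beta^ns\le\delta\,\beta^{n'}s'.\tag{7}$$

Since $w\ge0$, the contribution of $x$ under $\pi$ is at most $\delta$ times its contribution under $\pi'$. Each $x\in A$ contributes at most $w(\omega_x)$ under $\pi$.

If $\pi$ retires at step $n$, then by (a) $\pi'$ retires at step $n'=n-j$. By (5),

$$\beta^nM-\delta\beta^{n'}M\le(\beta^j-\beta^k)M=kc-(1-\beta^j)M\le(k-j)c.$$

Summing and taking expectations gives

$$\Phi(\mathcal S)\le\sum_{x\in A}w(\omega_x)+(k-j)c+\delta\,\mathbb E\Phi(\mathcal S').$$

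The lemma follows from $w=u+c$ and $M=kc+\delta M$. □

Because $\Phi$ is bounded, iterating Lemma 2 gives the first inequality in (4).

**Step 3.** We now compare $\Phi$ with an arbitrary policy.

**Lemma 3.** *For every policy $\chi$,*

$$\Phi(\mathcal S_0)-M\ge\mathbb E^\chi\sum_{x\text{ used}}\delta^{t(x)}\big(\delta^{D(x)}w(\omega_x)-c\big).$$

*Proof of Lemma 3.* Allow the sequential DM to pause for one step and receive $(1-\beta)M$. Since $W\ge M$, we have $W\ge(1-\beta)M+\beta W$. So $W(\cdot,M)$ still solves the Bellman equation, and the value is unchanged.

Let her copy $\chi$, devoting steps $kt,\dots,kt+k-1$ to period $t$. If $\chi$ uses $j_t$ options in that period, she first pauses $k-j_t$ times and then uses those options. By (5), the pauses yield

$$\delta^t(1-\beta^{k-j_t})M\ge\delta^t(k-j_t)c.$$

An option $x$ used in period $t$ has weight $\theta^{d(x)-1}\delta^{\ell(x)}$, and its discount factor is at least $\beta^{kt+k-1}=\delta^t\theta$. It therefore yields at least $\delta^{t+D(x)}w(\omega_x)$. Summing over $t$ and using $\sum_t\delta^tkc=M$ proves the lemma. □

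**Step 4.** Lemma 3 gives the second inequality in (4). If $k=L=1$, then $D\equiv0$ and the last term of (4) is $V_\delta(\chi)$. Taking $\chi=\chi^*$ gives the equality claimed in part (iii).

For part (i), an option can be used only after its ancestors have been used and the lead times have elapsed. Hence $d(x)+\ell(x)\le t(x)+1$. Also $d(x)+\ell(x)\le Ld(x)$. Therefore

$$D(x)=d(x)+\ell(x)-\frac{d(x)}k\le\Big(1-\frac1{kL}\Big)\big(d(x)+\ell(x)\big)\le(a-1)\big(t(x)+1\big).$$

Since $w\ge0$, the last term of (4) is at least

$$V_{\delta^a}(\chi)-c\,\mathbb E^\chi\sum_{x\text{ used}}\big(\delta^{t(x)+1}-\delta^{a(t(x)+1)}\big).$$

At most $k$ options are used per period. Taking the supremum over $\chi$ gives (2). ■

**Proof of Theorem 2.** If $L=\infty$, replace it by a finite value for which $b<2-1/(kL)$ still holds, and redefine $a$ accordingly. Choose an integer $N$ with

$$b\Big(\frac{N+1}{a}+1\Big)<N.\tag{8}$$

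Step 1 builds a stage that every priority policy completes slowly. Step 2 gives a faster policy. Step 3 places many stages in series.

**Step 1.** A *stage* has search states $r_0,\dots,r_{N-1}$ and experiment states $e_0,\dots,e_N$, all with payoff zero. It starts with $k$ options in state $r_0$ and $k$ in state $e_0$. Every use returns one option in the same state with no lead time. In addition:

- Using $r_n$ creates $k$ options in state $e_{n+1}$ and, if $n+1<N$, $k$ options in state $r_{n+1}$. All have lead time $L-1$.
- Using $e_n$ succeeds with probability $p_n$, where $p_n=1/(kL(N-n))$ for $n<N$ and $p_N=1$.

If the first success occurs in period $t$, the stage's *duration* is $t+1$. Let $\Gamma_n$ be geometric on $\{1,2,\dots\}$ with parameter $q_n=\min\{1,kp_n\}$. Then

$$\mathbb E[nL+\Gamma_n]\ge NL\qquad(0\le n\le N).\tag{9}$$

Once a state is available, at least $k$ options in that state are available in every later period. A priority policy therefore either idles or devotes all its capacity to the highest-ranked available state.

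Fix a ranking. Let $\nu$ be the least $n<N$ such that one of $e_0,\dots,e_n$ outranks $r_n$, with $\nu=N$ if there is none. If $\nu<N$, then $r_\nu$ is never used, because $e_0,\dots,e_\nu$ are available whenever it is. So no $e_n$ with $n>\nu$ ever appears.

Before $e_\nu$ is available, the most advanced available search state outranks all available experiments, so no experiment is run. Moreover, $e_\nu$ is not available before period $\nu L$. Since $p_n$ is increasing, each period from then on has conditional success probability at most $q_\nu$. The duration therefore stochastically dominates $\nu L+\Gamma_\nu$.

**Step 2.** Consider the following policy. For $n<N$, in the block of periods $nL,\dots,nL+L-1$, use $r_n$ once in the first period and spend the other $kL-1$ uses on $e_n$. In period $NL$, use $e_N$. The lead times make this feasible.

Its duration $T^\circ$ is at most $(N+1)L$. For $0\le n\le N$,

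$$\Pr(T^\circ>nL)=\prod_{i<n}(1-p_i)^{kL-1}\le\exp\Big(-(a-1)\sum_{i<n}\frac1{N-i}\Big)\le\Big(\frac{N-n+1}{N+1}\Big)^{a-1}.$$

Comparing the sum with an integral and using (8),

$$\mathbb ET^\circ\le L\sum_{i=1}^{N+1}\Big(\frac i{N+1}\Big)^{a-1}\le L\Big(\frac{N+1}a+1\Big)<\frac{NL}b.\tag{10}$$

**Step 3.** Let

$$f(\delta)=\max_{0\le n\le N}\mathbb E\,\delta^{nL+\Gamma_n},\qquad h(\delta)=\mathbb E\,\delta^{bT^\circ}.$$

By (9) and (10),

$$\lim_{\delta\uparrow1}\frac{1-f(\delta)}{1-\delta}\ge NL>b\,\mathbb ET^\circ=\lim_{\delta\uparrow1}\frac{1-h(\delta)}{1-\delta}.$$

Hence $f(\delta)<h(\delta)$ on some interval $(\delta_0,1)$.

Take $Q$ stages with disjoint sets of states, of which only the first is initially present. A success in one stage creates the starting options of the next, with no lead time. A success in the last stage creates, with no lead time, $k$ options that pay one and reproduce themselves immediately.

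Fix a priority policy, and measure each stage's duration from the period in which it first becomes available. The argument of Step 1 applies to each stage conditional on the history up to that period. Options from other stages can only take capacity away from it, and further successes in the preceding stage only add options in states already available. Therefore

$$V_\delta(\chi)\le f(\delta)^Q\,\frac{k\delta}{1-\delta}.$$

Running the policy of Step 2 in each stage in turn, and then using the paying options forever, gives

$$V^*_{\delta^b}\ge h(\delta)^Q\,\frac{k\delta^b}{1-\delta^b}.$$

The ratio of these bounds tends to zero as $Q\to\infty$. ■

**Proof of Proposition 1.** Choose $p\in(0,1)$ so small that $q\equiv1-(1-p)^k>bp$. This is possible because $b<k$. Let $\Gamma$ and $\Gamma'$ be geometric on $\{1,2,\dots\}$ with parameters $p$ and $q$. Since $b\,\mathbb E\Gamma'<\mathbb E\Gamma$, for $\delta$ near one we have

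$$f\equiv\mathbb E\delta^\Gamma<h\equiv\mathbb E\delta^{b\Gamma'}.$$

Take states $e_1,\dots,e_{Q+1}$ and $y$, each of which reproduces itself when used. For $i\le Q$, state $e_i$ pays zero and, with probability $p$, also creates $k$ options in state $e_{i+1}$. State $e_{Q+1}$ pays one, and state $y$ pays $\eta=2f^Q/(1-\delta)$. Start with $k$ options in state $e_1$ and $k$ in state $y$.

With one play per period, the time from $e_1$ to the first appearance of $e_{Q+1}$ stochastically dominates a sum of $Q$ independent copies of $\Gamma$. The single-play index of $e_1$ is a supremum of ratios of discounted payoff to discounted time. Each numerator is at most $f^Q/(1-\delta)$ and each denominator is at least one. The index is therefore below $\eta$, which is the index of $y$.

The policy thus uses the $y$ options forever and earns $k\eta\delta/(1-\delta)$. Always using $k$ options in the most advanced state $e_i$ shows that $V^*_{\delta^b}\ge h^Qk\delta^b/(1-\delta^b)$. The ratio tends to zero as $Q\to\infty$. ■

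**Proof of Proposition 2.** *Part (i).* Modify the sequential problem so that $w=0$, $M=0$, and using $(z,s)$ ends the problem with payoff $s$. The proof of Lemma 1 applies with $B=1$, $\psi(z,m)\equiv1$ and $X_z\equiv1$, taking $G(\omega)$ to be the root of $\psi(\omega,m)=m$. Define $\Phi$ as before, so that $0\le\Phi\le1$.

Suppose no option in state $z$ is available, and apply the coupling of Lemma 2 to $\chi^\circ$. The only payoff of $\pi$ comes from an option in state $z$, which lies outside $A$. Inequality (7) therefore gives $\Phi(\mathcal S)\le\delta\,\mathbb E\Phi(\mathcal S')$. Iterating until $T$ yields

$$\Phi(\mathcal S_0)\le\mathbb E^{\chi^\circ}\delta^T.$$

Now let the sequential DM copy an arbitrary policy $\chi$ in periods $0,\dots,T-1$, which takes at most $kT$ steps. She then uses an option in state $z$ that is available in period $T$. If this option has $d$ ancestors and total lead time $\ell$, then $d+\ell\le T$ and, for finite $L$, $d+\ell\le Ld$. As in Step 4 above, its weight $\delta^{(1-1/k)d+\ell}$ is at least $\delta^{(a-1)T}$. Hence

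$$\mathbb E^{\chi^\circ}\delta^T\ge\Phi(\mathcal S_0)\ge\mathbb E^\chi\delta^{aT}.$$

Since $C_\delta=(1-\mathbb E\delta^T)/(1-\delta)$ and $1-y^a\le a(1-y)$ on $[0,1]$, it follows that $C_\delta(\chi^\circ)\le aC_\delta(\chi)$.

If $\Omega$ is finite, resolve ties in a fixed order. There are finitely many rankings, so one priority policy $\hat\chi$ coincides with $\chi^\circ$ along a sequence $\delta\uparrow1$. Along that sequence, $C_\delta(\hat\chi)\le aC^*_\delta\le aC^*_1$. Monotone convergence gives $C_1(\hat\chi)\le aC_1^*$.

*Part (ii).* Use one stage from the proof of Theorem 2, and let a success create an option in state $z$ with no lead time. By Step 1 of that proof, every priority policy satisfies

$$C_\delta(\chi)\ge\min_{0\le n\le N}\mathbb E\sum_{t<nL+\Gamma_n}\delta^t.$$

As $\delta\uparrow1$, the right side increases to its value at $\delta=1$, which is at least $NL$ by (9). By (10), $b\,C^*_\delta\le b\,\mathbb ET^\circ<NL$ for all $\delta\le1$. The claim follows. ■
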